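# Solving Pseudomonotone Lipschitz-Type Equilibrium Problems with a Constant Fraction of Faulty Evaluations, and a Separation from the Minty Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equilibrium problem in a real Hilbert space when up to $f$ of the $N$ evaluations of the bifunction return arbitrary wrong answers at unknown times. An evaluation returns a convex section $g(x,\cdot)$. All other computation is exact and is not counted, and $f$ and the constants of the problem are known. For pseudomonotone bifunctions of Lipschitz type on a bounded set and every small $\eta>0$, we give a method that tolerates a fixed fraction $\rho(\eta)>0$ of faults and has gap $O(N^{-1/2+\eta})$. This nearly equals the fault-free guarantee of the extragradient method. For solvable pseudomonotone problems that satisfy Antipin's stronger Lipschitz condition, a second method has residual $O((N-2f)^{-1/4})$, and one half is the exact threshold for the fraction of faults. Finally, we replace pseudomonotonicity by the Minty condition, which is all that the usual extragradient estimate needs. Any fixed positive fraction of faults then forces every deterministic method to have worst-case error at least $(\log N)^{-O(1)}$, already for Lipschitz variational inequalities in dimension growing with $N$. The same holds for Lipschitz quasinonexpansive mappings.

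**2020 Mathematics Subject Classifications:** 65K15, 47J25, 90C33, 68Q25

**Key Words and Phrases:** Equilibrium problem, pseudomonotone bifunction, fault tolerance, oracle complexity, Minty condition, quasinonexpansive mapping.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $g:C\times C\to\mathbb R$. The equilibrium problem (EP) is to

$$\text{find } p\in C \text{ such that } g(p,u)\ge 0\quad\forall u\in C. \tag{1}$$

We write $EP(g)$ for its solution set. Convex minimization, Nash equilibria and the variational inequality problem (VIP) can all be written in this form [2]. When $g$ is pseudomonotone and satisfies Mastroeni's Lipschitz-type condition [3], the standard algorithm is the extragradient method [4]:

$$y_m=\operatorname*{argmin}_{u\in C}\{\delta g(s_m,u)+\tfrac12\|u-s_m\|^2\},\qquad s_{m+1}=\operatorname*{argmin}_{u\in C}\{\delta g(y_m,u)+\tfrac12\|u-s_m\|^2\}.$$

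On a bounded set, the best of its first $N$ iterates has gap $O(N^{-1/2})$. The basic estimate for this method and its variants, for example [1, Lemma 4], uses pseudomonotonicity only through the *Minty condition*

$$g(y,p)\le 0\quad\forall y\in C,\ p\in EP(g). \tag{2}$$

Accordingly, complexity results for VIPs are often proved under conditions of this kind alone [5, 6].

Ofem, Ali, George and George [1] add two inertial terms and a Mann step to the subgradient extragradient method, in order to find a solution of (1) that is also a fixed point of a quasinonexpansive mapping. Following [7], they name fault tolerance among the reasons for the second inertial term. Their analysis, however, assumes that every evaluation is correct. This leaves a basic question: *can these problems be solved efficiently, by any method, when a constant fraction of the evaluations is wrong?*

Several models of unreliable evaluations have been studied. Errors of controlled size are treated in [8] and are related to Byzantine workers in [9]. Randomly occurring corruptions are treated for contractive iterations in [10] and for minimization in [11]. We consider errors of arbitrary size at adversarially chosen times, as in the Rényi–Ulam search game [12, 13]. The general remedy in this model is to repeat each evaluation $2f+1$ times, where $f$ bounds the number of faults. For the extragradient method this costs $O((f+1)\varepsilon^{-2})$ evaluations at accuracy $\varepsilon$. It gives no convergence when $f$ is proportional to the number $N$ of evaluations. We know of no earlier polynomial rate for pseudomonotone problems in that regime.

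We prove three results in the model of Section 2, which counts only evaluations and assumes that the relevant constants are known.

1. For pseudomonotone Lipschitz-type bifunctions with convex lower semicontinuous sections on a bounded set, the cost of faults is additive. The gap is $O(N^{-1/2+\eta})$ with $\rho(\eta)N$ faults, and $O(N^{-1/2})$ with $N^{1-\eta}$ faults (Theorem 1 and Corollary 1).
2. Suppose that the bifunction also satisfies Antipin's condition [14] and that a solution exists. Then $O(\varepsilon^{-4})+2f$ evaluations give residual $\varepsilon$, even on an unbounded set. The coefficient 2 is optimal (Theorem 2).
3. For Lipschitz VIPs that satisfy only (2), and for Lipschitz quasinonexpansive mappings, no deterministic method has a dimension-free polynomial rate under any fixed positive fraction of faults (Theorem 3).

Thus pseudomonotonicity and the Minty condition, which give the same extragradient bound, behave very differently under faults. For Lipschitz VIPs, the first allows polynomially many evaluations, while the second requires $\exp(\varepsilon^{-c})$ for some $c>0$. The third result also shows that, in the full setting of [1], no number of inertial terms can provide fault tolerance at a polynomial rate.

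The proofs use several known ideas. Subproblems on small balls appear in convex minimization in [15, 16]. The link between generalized monotonicity and Minty solutions on every convex subset is studied in [17]. Backtracking after a failed test comes from noisy computation and interactive coding [18, 19]. Merit functions for EPs are studied in [20], and Lemma 5(c) is a finite-difference form of a derivative condition from [21]. The lower bound is a reduction from the Brouwer problem [22].

Section 2 gives the model and two known lemmas. Section 3 contains the two methods. Section 4 applies them to VIPs and proves the lower bounds. Section 5 lists examples, and Section 6 concludes.

## 2. Preliminaries

We write $\mathbb B(z,r)$ for a closed ball and $P_K$ for the metric projection onto a nonempty closed convex set $K$. Recall that

$$\|P_Kz-p\|^2\le\|z-p\|^2-\|P_Kz-z\|^2\quad\forall p\in K. \tag{3}$$

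For a convex function $h:C\to\mathbb R$, the subdifferential is taken relative to $C$:

$$\partial h(y)=\{a\in H: h(u)\ge h(y)+\langle a,u-y\rangle\ \ \forall u\in C\}.$$

Standard facts of convex analysis can be found in [23]. A mapping $T$ with a fixed point is *quasinonexpansive* if $\|Tx-p\|\le\|x-p\|$ for all $x$ and all fixed points $p$.

**Definition 1.** We consider the following conditions, each for all points of $C$.

- **(A1)** $g(x,x)=0$, and $g(x,\cdot)$ is convex and lower semicontinuous.
- **(A2)** Pseudomonotonicity: $g(x,y)\ge0$ implies $g(y,x)\le0$.
- **(A3)** Lipschitz-type condition: $g(x,z)\le g(x,y)+g(y,z)+\ell_1\|x-y\|^2+\ell_2\|y-z\|^2$, where $\ell_1,\ell_2>0$. We put $\ell=\ell_1+\ell_2$.
- **(A4)** Antipin's condition: $|g(x,u)-g(x,v)-g(y,u)+g(y,v)|\le L\|x-y\|\|u-v\|$, where $L>0$.

Under (A1), condition (A4) implies (A3) with $\ell=L$. We never assume weak continuity in the first argument.

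For a bounded closed convex set $K\subset C$ and $y\in K$, put

$$\operatorname{gap}_K(y)=\max_{u\in K}\{-g(y,u)\}.$$

For $y\in C$, let $A(y)$ be the subdifferential of $g(y,\cdot)$ at $y$, and put $\operatorname{res}(y)=\operatorname{dist}(0,A(y))$. The residual vanishes exactly on $EP(g)$. If $C$ has finite diameter $D$, so does $\operatorname{gap}_C$, and $\operatorname{gap}_C\le D\operatorname{res}$.

**Definition 2.** A *call* at $x\in C$ returns a function $h:C\to\mathbb R$. The call is *correct* if $h=g(x,\cdot)$ and is a *fault* otherwise. For an operator $B$ or a mapping $T$, a call returns a vector, and the correct answer is $Bx$ or $Tx$. A *method* chooses each call and its output in $C$ deterministically from the earlier answers. The positions and values of the faults are arbitrary, subject only to a known bound $f$ on their number. All computation with the answers is exact and is not counted.

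An answer $h$ that is not convex and lower semicontinuous with $h(x)=0$ is certainly a fault and can be replaced by the zero function. We therefore assume that all answers have these properties.

**Lemma 1** (cf. [17, 24])**.** *Assume (A1) and (A2). Every nonempty bounded closed convex set $K\subset C$ contains a point $p_K$ with $g(y,p_K)\le0$ for all $y\in K$.*

*Proof.* The sets $S(y)=\{u\in K:g(y,u)\le0\}$, $y\in K$, are weakly compact. If $u=\sum_i\lambda_iy_i$ is a convex combination, then $0=g(u,u)\le\sum_i\lambda_ig(u,y_i)$. Hence $g(u,y_i)\ge0$ for some $i$, and $u\in S(y_i)$ by (A2). Thus $\operatorname{conv}\{y_i\}\subset\bigcup_iS(y_i)$ for every finite family. By the Knaster–Kuratowski–Mazurkiewicz–Fan lemma [24], compact sets with this property have a common point. ∎

**Lemma 2** (Hirsch, Papadimitriou and Vavasis [22])**.** *There are positive constants $L_0,\epsilon_*,c_0,k_0$ with the following property for all $k\ge k_0$. No deterministic algorithm using fewer than $2^{c_0k}$ evaluations finds, for every map $\Phi:[-1,1]^k\to[-1,1]^k$ that is $L_0$-Lipschitz in the maximum norm, a point $\xi$ with $\|\Phi(\xi)-\xi\|_\infty\le\epsilon_*$.*

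## 3. Main Results

### 3.1. Nearly the fault-free rate

**Assumption 1.** Conditions (A1), (A2) and (A3) hold, and $C$ has diameter at most $D$, where $0<D<\infty$.

The first method solves the problem on nested sets of decreasing diameter. Long steps are rare and are protected by many repetitions. Short steps are frequent and receive little protection.

**Algorithm 1.** *Multiscale Voting Method for Solving EP.*

**Step 0.** Choose integers $q,J\ge1$. Put $m=256q^2$ and

$$d_j=D(4q)^{j-J},\qquad \varepsilon_j=\ell d_j^2q^{-j}\qquad(0\le j\le J),$$

$$t_0=t_1=\left\lceil\frac{f+1}{(2m)^{J-1}}\right\rceil,\qquad t_{j+1}=2mt_j\quad(1\le j<J).$$

A *level-$j$ vote* at $x$ makes $2t_j-1$ calls at $x$ and returns a most frequent answer.

**Step 1.** Define $\mathrm{Solve}_0(K)$ as follows. Take any $x\in K$, obtain $h$ from a level-0 vote at $x$, and return a minimizer of $h$ on $K$.

**Step 2.** For $j\ge1$, define $\mathrm{Solve}_j(K)$ as follows. Take any $z\in K$ and repeat this *pass*:

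1. Compute $y=\mathrm{Solve}_{j-1}(K\cap\mathbb B(z,d_{j-1}/2))$.
2. Obtain $h$ from a level-$j$ vote at $y$.
3. If $\min_Kh\ge-\varepsilon_j$, return $y$. Otherwise replace $z$ by its projection onto $\{u\in K:h(u)\le0\}$.

**Step 3.** Output $\mathrm{Solve}_J(C)$.

Whatever the answers are, the argument of $\mathrm{Solve}_j$ is a nonempty closed convex set of diameter at most $d_j$. The set in item 3 contains $y$. Hence all steps are well defined.

The next lemma shows that a local solution is either a solution on a larger set, or gives a long step toward $p_K$ from a single section of $g$.

**Lemma 3.** *Assume (A1) and (A2). Let $K\subset C$ be closed and convex with diameter at most $d$. Let $z\in K$, $0<r\le d$ and $K'=K\cap\mathbb B(z,2r)$. Suppose that $y\in K'$ satisfies*

$$\operatorname{gap}_{K'}(y)\le\varepsilon r/d\qquad\text{and}\qquad\operatorname{gap}_K(y)>\varepsilon.$$

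*Then the projection $z^+$ of $z$ onto $S=\{u\in K:g(y,u)\le0\}$ satisfies*

$$\|z^+-p_K\|^2<\|z-p_K\|^2-r^2.$$

*Proof.* Choose $v\in K$ with $g(y,v)<-\varepsilon$. If $\|z^+-z\|\le r$, then $u=z^++(r/d)(v-z^+)$ belongs to $K'$. Convexity gives $g(y,u)<-\varepsilon r/d$, a contradiction. Hence $\|z^+-z\|>r$. Since $p_K\in S$, inequality (3) completes the proof. ∎

**Theorem 1.** *Suppose that Assumption 1 holds and that at most $f$ calls are faults. Then Algorithm 1 stops after at most*

$$4(512q^2)^J+2^{13}q^2f$$

*calls, and its output $y$ satisfies $\operatorname{gap}_C(y)\le\ell D^2q^{-J}$.*

*Proof.* Call a vote *right* if it returns the true section, and *wrong* otherwise. A wrong level-$j$ vote contains at least $t_j$ faults.

**Claim 1.** *If $\mathrm{Solve}_j(K)$ returns $y$ and its last vote is right, then $\operatorname{gap}_K(y)\le\varepsilon_j$.*

For $j\ge1$ this is the stopping test. For $j=0$, the point $y$ minimizes $g(x,\cdot)$ on $K$. So for $u\in K$, (A3) gives

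$$g(y,u)\ge g(x,u)-g(x,y)-\ell d_0^2\ge-\varepsilon_0.$$

**Claim 2.** *The algorithm stops. Let $n_j$ be the total number of level-$j$ votes, let $w_j$ be the number of wrong ones, and put $n_{J+1}=1$. Then $n_0=n_1$ and*

$$n_j\le m(n_{j+1}+w_j)+w_{j-1}\qquad(1\le j\le J). \tag{4}$$

We argue by induction on $j$. Suppose that every invocation of $\mathrm{Solve}_{j-1}$ stops, and consider one invocation of $\mathrm{Solve}_j(K)$. A pass is *spoiled* if its own vote is wrong. It is *idle* if its own vote is right but the last vote of its inner invocation is wrong. All other passes are *clean*.

An idle pass that does not return cannot increase $\|z-p_K\|$, because it projects onto a set containing $p_K$. For a clean pass that does not return, apply Claim 1 and Lemma 3 with $d=d_j$, $\varepsilon=\varepsilon_j$ and $r=d_j/(16q)$. This is permitted because $2r=d_{j-1}/2$ and $\varepsilon_jr/d_j=\varepsilon_{j-1}$. Such a pass therefore decreases $\|z-p_K\|^2$ by more than $d_j^2/m$.

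Cut the sequence of passes after each spoiled pass. We always have $\|z-p_K\|^2\le d_j^2$, so each resulting segment has at most $m-1$ clean passes that do not return. It therefore has at most $m$ passes that are not idle. An invocation with $w$ spoiled passes and $w'$ idle passes thus has at most $m(w+1)+w'$ passes. Since $w,w'\le f$, it stops.

There are $n_{j+1}$ invocations of $\mathrm{Solve}_j$, and distinct idle passes correspond to distinct wrong votes of level $j-1$. Summation gives (4). Each level-1 pass contains exactly one level-0 vote, so $n_0=n_1$.

**Claim 3.** *The stated bounds hold.*

Different votes use different calls, so $\sum_{j=0}^Jw_jt_j\le f$. Also $f<t_J\le f+(2m)^{J-1}$. Put $S=\sum_{j=1}^Jn_jt_j$. Multiply (4) by $t_j$ and sum, using $mt_j=t_{j+1}/2$ for $1\le j<J$ and $t_j\le2mt_{j-1}$. We obtain

$$S\le\tfrac12S+mt_J+3mf,$$

and hence $S\le(2m)^J+8mf$. The number of calls is at most $2(n_0t_0+S)\le4S$, which gives the stated bound.

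Since $t_J>f$, every level-$J$ vote is right. Claim 1 gives $\operatorname{gap}_C(y)\le\varepsilon_J=\ell D^2q^{-J}$. ∎

**Corollary 1.** *For every $\eta\in(0,1/2)$ there are positive constants $\rho,c,N_0$, depending only on $\eta$, with the following property. Under Assumption 1, for every $N\ge N_0$, Algorithm 1 with suitable parameters uses at most $N$ calls and returns $y$ with*

*(a) $\operatorname{gap}_C(y)\le c\,\ell D^2N^{-1/2+\eta}$, if $f\le\rho N$;*

*(b) $\operatorname{gap}_C(y)\le c\,\ell D^2N^{-1/2}$, if $f\le N^{1-\eta}$.*

*Proof.* (a) Fix $q$ with $q\ge(512q^2)^{1/2-\eta}$ and put $\rho=2^{-14}q^{-2}$. Let $J$ be the largest integer with $8(512q^2)^J\le N$. Each of the two terms in Theorem 1 is at most $N/2$, and $q^{J+1}\ge(N/8)^{1/2-\eta}$.

(b) Fix an integer $J>1/\eta$ and let $q$ be the largest integer with $8(512q^2)^J\le N$. Then $2^{13}q^2f\le16N^{1-\eta+1/J}\le N/2$ for large $N$. Maximality of $q$ gives $8(2048q^2)^J>N$, so $q^{-J}=O(N^{-1/2})$. ∎

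### 3.2. Every fraction below one half

Theorem 1 tolerates only a small fraction of faults. To reach one half, we construct a merit function that can be checked with one call and that increases along a suitable proximal iteration.

**Assumption 2.** Conditions (A1), (A2) and (A4) hold. We are given $x_0\in C$ and $R>0$ such that $\|p-x_0\|\le R$ for some $p\in EP(g)$.

Replacing $g(x,u)$ by $g(x_0+Rx,x_0+Ru)/(LR^2)$ divides residuals by $LR$. Until the statement of Theorem 2 we therefore assume that $x_0=0\in C$ and $L=R=1$. Fix $\varepsilon\in(0,1]$ and put

$$\Lambda=\frac{10}{\varepsilon},\qquad\delta=\frac{\varepsilon}{20},\qquad\gamma=\frac{\varepsilon^3}{320},\qquad\sigma=\frac{\delta\gamma}{5},\qquad n=\lfloor2/\sigma\rfloor+2.$$

Then $n\le10^5\varepsilon^{-4}$. For $\lambda\in I=[1/4,\Lambda]$, define

$$\Psi(y,a,\lambda)=\|y\|^2-2\|y+\lambda a\|^2+\gamma\lambda.$$

Let $h$ be an answer at $y$. For $\mu\in I$, put $t=\delta/\mu$ and

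$$y_\mu=\operatorname*{argmin}_{u\in C}\Big\{\delta h(u)+\frac t2\|u\|^2+\frac12\|u-y\|^2\Big\},\qquad\varphi(\mu)=-(4+2t)\frac{h(y_\mu)}{t}. \tag{5}$$

This is a proximal step from the shrunken point $y/(1+t)$, as in Steps 1 and 2 of [1, Algorithm 3] without inertia. The point $y_\mu$ depends continuously on $\mu$, and so does the subgradient $(y-(1+t)y_\mu)/\delta\in\partial h(y_\mu)$. The subgradient inequality then shows that $\varphi$ is continuous.

Select the least $\mu\in I$ with $\varphi(\mu)\ge\gamma$, or $\mu=\Lambda$ if there is none. Put $\mathcal S(y,h)=y_\mu$. The selected value satisfies

$$\mu>1/4\ \Rightarrow\ \varphi(\mu)\le\gamma,\qquad\qquad\mu<\Lambda\ \Rightarrow\ \varphi(\mu)\ge\gamma, \tag{6}$$

and therefore

$$(\mu-\lambda)\varphi(\mu)\le(\mu-\lambda)\gamma\quad\forall\lambda\in I. \tag{7}$$

**Algorithm 2.** *Backtracking Proximal Method for Solving EP.*

**Step 0.** Start with the list $(y_0)$, where $y_0=0$. Perform Steps 1 and 2 exactly $n+2f$ times.

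**Step 1.** Let the current list be $(y_0,\dots,y_k)$. Make one call at $y_k$ and let $h$ be the answer. The answer *accepts* $y_k$ if at least one of the following holds:

- $k=0$;
- $\operatorname{dist}(0,\partial h(y_k))\le\varepsilon$;
- $\Psi(y_k,a,\lambda)\ge(k-1)\sigma$ for some $a\in\partial h(y_k)$ and $\lambda\in I$.

**Step 2.** If $y_k$ is not accepted, delete it. Otherwise append

$$y_{k+1}=\begin{cases}\operatorname{argmin}_{u\in C}\{\frac14h(u)+\frac12\|u\|^2\},&k=0,\\ y_k,&k\ge n,\text{ or }k\ge1\text{ and }\operatorname{dist}(0,\partial h(y_k))\le\varepsilon,\\ \mathcal S(y_k,h),&\text{otherwise.}\end{cases}$$

**Step 3.** Output the entry $y_n$ of the final list.

**Lemma 4.** *If $a\in A(y)$, $\lambda\in I$ and $r=y+\lambda a$, then*

$$\|y\|^2\le1+\|r\|^2\qquad\text{and}\qquad\Psi(y,a,\lambda)\le2-\|r\|^2.$$

*Proof.* By (A2), $\langle a,p-y\rangle\le g(y,p)\le0$. Hence

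$$\|y\|^2-\|r\|^2\le-2\lambda\langle a,p\rangle-\lambda^2\|a\|^2\le\|p\|^2\le1.$$

The second assertion follows because $\gamma\Lambda\le1$. ∎

**Lemma 5.** *Let $y,y'\in C$, $h=g(y,\cdot)$ and $\Sigma=g(y,y')+g(y',y)$.*

*(a) For each $b\in\partial h(y')$ there is $a'\in A(y')$ with $\|a'-b\|\le\|y-y'\|$.*

*(b) $\Sigma\le\|y-y'\|^2$.*

*(c) If $z\in C$, $h(z)=0$ and $\zeta=\|z-y'\|$, then $\Sigma\le\zeta(2\|y-y'\|+\zeta)$.*

*Proof.* By (A4), for all $u\in C$,

$$g(y',u)+\|y-y'\|\|u-y'\|\ge h(u)-h(y')\ge\langle b,u-y'\rangle.$$

So $b$ is a subgradient of the left side at $y'$, and the sum rule gives (a). Part (b) is (A4) with both pairs of arguments formed from $y$ and $y'$. For (c), condition (A4) gives

$$g(y,y')\le g(y,z)+g(z,y')+\zeta\|y-z\|,$$

$$g(y',y)\le g(z,y)-g(z,y')+\zeta\|y-y'\|.$$

Here $g(y,z)=0$, so $g(z,y)\le0$ by (A2). Add the two inequalities and use $\|y-z\|\le\|y-y'\|+\zeta$. ∎

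**Lemma 6.** *Let $a\in A(y)$ and $\lambda\in I$ satisfy $\Psi(y,a,\lambda)\ge0$. Let $h=g(y,\cdot)$ and $y'=\mathcal S(y,h)$, with selected parameter $\mu$. If $\operatorname{res}(y')>\varepsilon$, then there is $a'\in A(y')$ with*

$$\Psi(y',a',\mu)\ge\Psi(y,a,\lambda)+\sigma.$$

*Proof.* Put

$$t=\delta/\mu,\qquad r=y+\lambda a,\qquad v=(y-y')/t,\qquad G=-h(y')/t.$$

Then $t\le\varepsilon/5$ and $\varphi(\mu)=(4+2t)G$. Optimality in (5) gives $b\in\partial h(y')$ with $v=y'+\mu b$. Choose $a'$ by Lemma 5(a), so that $\|a'-b\|\le t\|v\|$, and let $\Sigma$ be as in that lemma. The subgradient inequalities for $a$, $b$ and $a'$ give

$$\langle a,v\rangle\ge G,\qquad\langle b,v\rangle\le G,\qquad\langle a',v\rangle\le G+\Sigma/t. \tag{8}$$

In particular,

$$\langle y,v\rangle\le\langle r,v\rangle-\lambda G. \tag{9}$$

**Claim 1.** *We have $\|b\|>\varepsilon/2$ and $G\ge\gamma/5$.*

Lemma 4 gives $\|r\|^2\le2$ and $\|y\|^2\le3$. By (8), (9) and (7),

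$$\|v\|^2=\langle y,v\rangle-t\|v\|^2+\mu\langle b,v\rangle\le\langle r,v\rangle+(\mu-\lambda)G\le\sqrt2\,\|v\|+\tfrac14.$$

Thus $\|v\|\le2$, $t\|v\|\le\varepsilon/2$ and $\|y'\|\le3$. Since $\|a'\|>\varepsilon$, we get $\|b\|>\varepsilon/2$. Moreover $\mu\|b\|=\|v-y'\|\le5$, so $\mu<\Lambda$. Now (6) gives $G\ge\gamma/(4+2t)\ge\gamma/5$.

**Claim 2.** *We have*

$$\Psi(y',a',\mu)-\Psi(y,a,\lambda)\ge t\|v\|^2+2\delta G-4\mu\Sigma/t. \tag{10}$$

Let $r'=y'+\mu a'$. Then $\|r'-v\|\le\delta\|v\|$, and (8) yields

$$\|r'\|^2=2\langle r',v\rangle-\|v\|^2+\|r'-v\|^2\le2\langle y,v\rangle-(1+2t-\delta^2)\|v\|^2+2\mu G+2\mu\Sigma/t.$$

Since $y'=y-tv$, it follows that

$$\|y'\|^2-2\|r'\|^2\ge\|y\|^2-(4+2t)\langle y,v\rangle+(2+4t+t^2-2\delta^2)\|v\|^2-4\mu G-4\mu\Sigma/t.$$

By (9) and Young's inequality,

$$(4+2t)\langle y,v\rangle\le2\|r\|^2+(2+2t+t^2/2)\|v\|^2-\lambda\varphi(\mu).$$

Also $2\delta^2=\delta/\Lambda\le t$ and $4\mu G=\mu\varphi(\mu)-2\delta G$. Therefore

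$$\|y'\|^2-2\|r'\|^2\ge\|y\|^2-2\|r\|^2+t\|v\|^2+(\lambda-\mu)\varphi(\mu)+2\delta G-4\mu\Sigma/t.$$

Inequality (7) now gives (10).

**Claim 3.** *We have $4\mu\Sigma/t\le t\|v\|^2+\delta G$.*

If $\mu=1/4$, this follows from Lemma 5(b). Let $\mu>1/4$, so that $G\le\gamma/4$ by (6). Since $0\in C$, the point

$$y'+\frac{\delta}{1+t}\,b=\frac{y}{1+t}$$

belongs to $C$. Put $s=tG/\|b\|^2$. By Claim 1 and $t\le4\delta$,

$$0<s\le4\delta\gamma/\varepsilon^2\le\delta/(1+t).$$

Hence $y'+sb\in C$. Furthermore $h(y')=-tG<0$, while $h(y'+sb)\ge-tG+s\|b\|^2=0$.

A finite lower semicontinuous convex function is continuous on a segment. So there is $z\in[y',y'+sb]$ with $h(z)=0$, and $\|z-y'\|\le tG/\|b\|\le2tG/\varepsilon$. Lemma 5(c) gives

$$\frac{4\mu\Sigma}{t}\le\frac{16\mu tG\|v\|}{\varepsilon}+\frac{16\mu tG^2}{\varepsilon^2}\le t\|v\|^2+\frac{(64\mu^2+16\mu)tG^2}{\varepsilon^2}\le t\|v\|^2+\delta G\,\frac{128\mu G}{\varepsilon^2}.$$

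Finally $128\mu G\le32\Lambda\gamma=\varepsilon^2$, which proves the claim.

By the three claims, $\Psi$ increases by at least $\delta G\ge\sigma$. ∎

**Theorem 2.** *Suppose that Assumption 2 holds, that $0<\varepsilon\le LR$, and that at most $f$ calls are faults. Then Algorithm 2, applied to the normalized problem with accuracy $\varepsilon/(LR)$, finds $y\in C$ with $\operatorname{res}(y)\le\varepsilon$ using at most*

$$10^5(LR/\varepsilon)^4+2f$$

*calls. In particular, if $N\ge2f+10^5$, then $N$ calls suffice for*

$$\operatorname{res}(y)\le18\,LR\,(N-2f)^{-1/4}.$$

*No method with at most $2f$ calls guarantees any finite residual on this class.*

*Proof.* We work with the normalized problem. Call an entry of the list *sound* if the correct answer would accept it at its position.

**Claim 1.** *A sound entry at a position $k\ge n$ has residual at most $\varepsilon$.*

Indeed, $(k-1)\sigma>2$, so Lemma 4 excludes the third alternative in Step 1.

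**Claim 2.** *An entry appended by a correct call is sound.*

If $k=0$, then $b=-4y_1$ is a subgradient of $g(0,\cdot)$ at $y_1$. Lemma 5(a) gives $a'\in A(y_1)$ with $\|y_1+a'/4\|\le\|y_1\|/4$, so $\Psi(y_1,a',1/4)\ge0$. If $k\ge1$ and $\operatorname{res}(y_k)\le\varepsilon$, then $y_{k+1}=y_k$ is sound. In the remaining case, $y_k$ was accepted by the third alternative. Then $k<n$ by Claim 1, and Lemma 6 shows that $y_{k+1}$ is sound.

**Claim 3.** *The output exists and has residual at most $\varepsilon$.*

Suppose there are $e$ deletions. Pair each deleting call with the call that appended the deleted entry. The pairs are disjoint, and by Claim 2 each contains a fault. Thus $e\le f$, and at most $f-e$ of the surviving entries were appended by faults.

The final list ends at position $k=n+2f-2e\ge n$. Its entries $y_n,\dots,y_k$ are equal, and there are $2(f-e)+1$ of them. One of them was therefore appended by a correct call, and Claims 1 and 2 apply.

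The bound in terms of $N$ follows because $10^{5/4}<18$.

For the last assertion, take $C=[-R,R]$, $x_0=0$ and $g_\pm(x,u)=\pm M(u-x)$, with $M>0$ arbitrary. Both bifunctions satisfy Assumption 2. Answer the first $f$ calls from $g_+$ and the others from $g_-$. This run has at most $f$ faults for either bifunction, and every point of $C$ has residual $M$ for at least one of them. ∎

## 4. Application to Variational Inequality and Fixed Point Problems

For $B:C\to H$, the VIP is problem (1) with $g(x,u)=\langle Bx,u-x\rangle$. One call is one evaluation of $B$. If $B$ is $L$-Lipschitz, then (A1), (A3) and (A4) hold with $\ell=L$.

**Corollary 2.** *Let $B$ be pseudomonotone and $L$-Lipschitz on a closed convex set $C$ of diameter $D\in(0,\infty)$. Then Corollary 1 holds with $\ell=L$. Moreover, if $0\le\rho<1/2$ and $(1-2\rho)N\ge10^5$, then $N$ evaluations with at most $\rho N$ faults suffice to find $y$ with*

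$$\operatorname{gap}_C(y)\le18\,LD^2\big((1-2\rho)N\big)^{-1/4}.$$

*Proof.* For $u\in C$ and $0<t\le1$, Lemma 1 gives $\langle B(p_C+t(u-p_C)),u-p_C\rangle\ge0$. Letting $t\to0$ shows that $p_C$ is a solution. Apply Theorem 2 with $R=D$. ∎

We now show that no polynomial rate survives under condition (2) alone. Here a method with $N$ calls is understood to produce an output for every sequence of answers.

**Theorem 3.** *For every $\rho\in(0,1)$ there are constants $\alpha,N_0>0$ with the following property. For each $N\ge N_0$ there are a number $L>0$ and a polytope $C$ of diameter $D>0$ in a Euclidean space $H$ such that:*

*(a) For every deterministic method with $N$ calls, there are an $L$-Lipschitz operator $B:C\to H$, a point $p\in C$ with*

$$Bp=0,\qquad\langle Bx,x-p\rangle>0\quad\forall x\in C\setminus\{p\}, \tag{11}$$

*and a run with at most $\rho N$ faults whose output $y$ satisfies*

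$$\operatorname{gap}_C(y)\ge LD^2(\log N)^{-\alpha}.$$

*(b) For every deterministic method with $N$ calls, there are a 2-Lipschitz quasinonexpansive mapping $T:C\to C$ with exactly one fixed point, and a run with at most $\rho N$ faults whose output $y$ satisfies*

$$\|y-Ty\|\ge D(\log N)^{-\alpha}.$$

Condition (11) implies that $p$ is the only solution and that (2) holds. The proof builds one operator $\widetilde B$ from a Brouwer map, together with many operators $B_\omega$ that satisfy (11). At any point that does not reveal an approximate Brouwer fixed point, $\widetilde B$ agrees with most of the $B_\omega$.

*Proof.* Put $\tau=1/256$. Fix an integer $s$ with

$$\sqrt2\,(1-\tau)^{s/2}\le\rho/4,$$

and put $\theta=(1-\tau)^{2s}$. Let $k$ be the least integer with $k\ge\max\{k_0,2\}$ and $2^{c_0k}>s(N+1)$. Then $k=O(\log N)$. We call a quantity *polynomial* if it is at most $k^c$, where $c$ depends only on $\rho$.

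Let $\Omega=(\{-1,1\}^k)^s$ carry the uniform probability measure, and write $\omega=(\omega^1,\dots,\omega^s)$. Let $H\subset L^2(\Omega)$ consist of the polynomials of degree at most two in each block $\omega^j$. The multilinear monomials in $H$ form an orthonormal basis, and $\dim H\le k^{2s}$.

Let $v_\omega\in H$ represent evaluation at $\omega$, so that $\langle\Pi,v_\omega\rangle=\Pi(\omega)$ for $\Pi\in H$. Then $\|v_\omega\|^2=\dim H$. Set

$$C=\operatorname{conv}\{v_\omega:\omega\in\Omega\}.$$

Its diameter satisfies $0<D\le2k^s$. For $x\in C$, the functional $E_x[\Pi]=\langle\Pi,x\rangle$ is the expectation with respect to some probability measure on $\Omega$.

Let $Q=[-1,1]^k$ and let $\Phi:Q\to Q$ be $L_0$-Lipschitz in the maximum norm. For $z\in\mathbb R^k$, define

$$\xi(z)=P_Q\big(\sqrt k\,z/\tau\big),\qquad U(z)=\sqrt k\,z/\tau-\Phi(\xi(z)),\qquad W(z)=\frac{U(z)}{4\max\{\|U(z)\|,\epsilon_*\}},$$

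where the norms are Euclidean.

**Claim 1.** *The map $W$ is $O(k)$-Lipschitz, $\|W(z)\|\le1/4$, and $\langle W(z),z\rangle\ge-\tau$. If $\|\Phi(\xi(z))-\xi(z)\|_\infty>\epsilon_*$, then $\|W(z)\|=1/4$.*

The map $\Phi$ is $L_0\sqrt k$-Lipschitz in the Euclidean norm, and $4\epsilon_*W$ is the projection of $U$ onto $\mathbb B(0,\epsilon_*)$. This gives the first two assertions. The third follows from $z=(\tau/\sqrt k)(U+\Phi(\xi))$, $\langle W,U\rangle\ge0$ and $\|\Phi(\xi)\|\le\sqrt k$. Since $P_Q$ is nonexpansive and fixes $\Phi(\xi)$, we have $\|U\|\ge\|\xi-\Phi(\xi)\|$. This gives the last assertion.

For $x\in C$, put $\Pi_0^x=1$ and define, for $j=1,\dots,s$,

$$z_j(x)=\frac{E_x[\Pi_{j-1}^x\,\omega^j]}{E_x[\Pi_{j-1}^x]}\in Q,\qquad\Pi_j^x(\omega)=\Pi_{j-1}^x(\omega)\big(1+\langle W(z_j(x)),\omega^j\rangle\big)^2.$$

The polynomial $\Pi^x_{j-1}$ involves only the first $j-1$ blocks, so all these polynomials belong to $H$. Set $\widetilde Bx=\Pi_s^x$. Computing $\widetilde Bx$ takes $s$ evaluations of $\Phi$.

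**Claim 2.** *The recursion is well defined, $E_x[\Pi_j^x]\ge(1-\tau)^{2j}$, and $0\le\Pi_j^x\le k^j$. Each map $x\mapsto\Pi_j^x$ has a polynomial Lipschitz constant from $C$ into the supremum norm.*

Apply Jensen's inequality to a measure representing $E_x$, reweighted by $\Pi_{j-1}^x$. By Claim 1,

$$\frac{E_x[\Pi_j^x]}{E_x[\Pi_{j-1}^x]}\ge\big(1+\langle W(z_j),z_j\rangle\big)^2\ge(1-\tau)^2.$$

Each new factor in $\Pi_j^x$ is at most $(1+\sqrt k/4)^2\le k$.

For the Lipschitz bound we use induction on $j$. If $\psi$ is $1$ or a coordinate of $\omega^j$, then

$$\big|E_x[\Pi_{j-1}^x\psi]-E_{x'}[\Pi_{j-1}^{x'}\psi]\big|\le\|\Pi_{j-1}^x-\Pi_{j-1}^{x'}\|_\infty+k^s\|x-x'\|.$$

The denominator of $z_j$ is at least $\theta$, and $z_j\in Q$. So $z_j$ has a polynomial Lipschitz constant. By Claim 1, so does the new factor, uniformly in $\omega$. Both factors of $\Pi_j^x$ are bounded by $k^s$, so the product does too. The number $s$ of steps depends only on $\rho$, which proves the claim.

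For $\omega\in\Omega$, define

$$\chi_\omega(x)=\min\big\{1,\max\{0,\,2-4\Pi_s^x(\omega)/\theta\}\big\},$$

$$B_\omega x=\chi_\omega(x)\,\widetilde Bx+(1-\chi_\omega(x))(x-v_\omega).$$

By Claim 2, all these operators are $L$-Lipschitz for a polynomial $L\ge1$ that does not depend on $\Phi$ or $\omega$. Put

$$\beta=\min\{1/L,\ \theta k^{-2s}\},\qquad T_\omega x=P_C(x-\beta B_\omega x).$$

**Claim 3.** *The operator $B_\omega$ satisfies (11) with $p=v_\omega$. The mapping $T_\omega$ is 2-Lipschitz and quasinonexpansive, and $v_\omega$ is its only fixed point.*

Write $\chi=\chi_\omega(x)$. If $\chi>0$, then $\Pi_s^x(\omega)<\theta/2$, so

$$\langle\widetilde Bx,x-v_\omega\rangle=E_x[\Pi_s^x]-\Pi_s^x(\omega)\ge\theta/2.$$

Consequently

$$\langle B_\omega x,x-v_\omega\rangle\ge\chi\theta/2+(1-\chi)\|x-v_\omega\|^2. \tag{12}$$

At $x=v_\omega$, this forces $\chi=0$ and hence $B_\omega v_\omega=0$. Thus (11) holds.

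The fixed points of $T_\omega$ are the solutions of the VIP, so $v_\omega$ is the only one. By convexity and (12),

$$\|B_\omega x\|^2\le\chi k^{2s}+(1-\chi)\|x-v_\omega\|^2\le\frac{2k^{2s}}{\theta}\langle B_\omega x,x-v_\omega\rangle.$$

The choice of $\beta$ now gives $\|x-\beta B_\omega x-v_\omega\|\le\|x-v_\omega\|$, so $T_\omega$ is quasinonexpansive. It is 2-Lipschitz because $\beta L\le1$.

Call $x\in C$ *revealing* if one of the $s$ points $\xi=\xi(z_j(x))$ satisfies $\|\Phi(\xi)-\xi\|_\infty\le\epsilon_*$.

**Claim 4.** *If $x$ is not revealing and $\omega$ is uniformly distributed, then $\Pr\{\chi_\omega(x)\ne1\}\le\rho/4$.*

For every real $X$,

$$\tfrac12\big(|1+X|^{1/2}+|1-X|^{1/2}\big)\le1-X^2/8+X^4/4.$$

For $|X|\le1$ this follows from the binomial series. For $|X|\ge1$, concavity bounds the left side by $|X|^{1/2}\le7/8+X^4/8$, which is at most the right side.

The variables $X_j=\langle W(z_j(x)),\omega^j\rangle$ are independent and symmetric. By Claim 1, $\mathbb EX_j^2=1/16$, and $\mathbb EX_j^4\le3(\mathbb EX_j^2)^2=3/256$. Hence

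$$\mathbb E|1+X_j|^{1/2}\le1-5/1024\le1-\tau.$$

Markov's inequality, applied to $\Pi_s^x(\omega)^{1/4}=\prod_j|1+X_j|^{1/2}$, gives

$$\Pr\{\Pi_s^x(\omega)>\theta/4\}\le(4/\theta)^{1/4}(1-\tau)^s=\sqrt2\,(1-\tau)^{s/2}\le\rho/4.$$

**Claim 5.** *Assertions (a) and (b) hold.*

Run the given method with the answers $\widetilde Bx$. Let $x_1,\dots,x_N$ be its calls and $y$ its output, and compute $\widetilde By$ as well. This is a deterministic procedure with $s(N+1)<2^{c_0k}$ evaluations of $\Phi$. By Lemma 2, there is an admissible $\Phi$ for which none of $x_1,\dots,x_N,y$ is revealing. Fix this $\Phi$.

By Claim 4 and Markov's inequality, the probability that $\chi_\omega(x_i)\ne1$ for more than $\rho N$ indices $i$ is at most $1/4$. The probability that $\chi_\omega(y)\ne1$ is also at most $1/4$. Choose $\omega$ outside both events. The run is then a run for $B_\omega$ with at most $\rho N$ faults, and (12) gives

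$$\operatorname{gap}_C(y)\ge\langle B_\omega y,y-v_\omega\rangle\ge\theta/2.$$

Since $LD^2/\theta$ is polynomial and $k=O(\log N)$, assertion (a) follows.

For (b), use the answers $P_C(x-\beta\widetilde Bx)$ and choose $\Phi$ and $\omega$ in the same way. The run has at most $\rho N$ faults for $T_\omega$. The projection inequality gives $\beta\langle B_\omega y,T_\omega y-v_\omega\rangle\le D\|y-T_\omega y\|$. Also $\|B_\omega y\|=\|\widetilde By\|\le k^s$. Therefore

$$\beta\theta/2\le\beta\langle B_\omega y,y-v_\omega\rangle\le(D+\beta k^s)\|y-T_\omega y\|.$$

Since $\beta\le1$ and both $D$ and $1/\beta$ are polynomial, assertion (b) follows. ∎

**Remark.** Calls outside $C$, as made by subgradient extragradient methods, do not help: extend the instances by $B\circ P_C$ and $T\circ P_C$. The mappings in (b) are continuous and finite-dimensional, so $I-T$ is demiclosed at zero. With $g=0$ they satisfy Assumption 1 of [1]. Thus (b) applies to the common solution problem studied there, for methods with any number of inertial terms.

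## 5. Examples

Our results are worst-case bounds, and we report no numerical experiments. The following problems satisfy (A1), (A2) and (A4). Theorem 1 applies to them when $C$ is bounded, and Theorem 2 applies when a bound on the distance to a solution is known.

**Example 1.** The Nash–Cournot bifunction $g(x,u)=\langle Px+Qu+r,u-x\rangle$, with $Q$ and $P-Q$ symmetric positive semidefinite, is monotone. Condition (A4) holds with any positive $L\ge\|P-Q\|$.

**Example 2.** The image restoration model of [1] has $g(x,u)=\phi(u)-\phi(x)$ on a box, with $\phi$ convex and continuous. The left side of (A4) vanishes, also when $\phi$ includes a nonsmooth convex penalty.

**Example 3.** Let $Bx=c(x)Mx$ on a bounded set $C$, where $M$ is monotone and Lipschitz and $c$ is positive and Lipschitz. Then $B$ is Lipschitz and pseudomonotone, but it need not be monotone.

## 6. Conclusion

Pseudomonotone Lipschitz-type equilibrium problems on bounded sets can be solved at nearly the fault-free extragradient rate when a small constant fraction of the evaluations is wrong. Under Antipin's condition, a polynomial rate is attainable exactly for fractions below one half. For Lipschitz VIPs under the Minty condition, and for Lipschitz quasinonexpansive mappings, deterministic methods have no dimension-free polynomial rate at any positive fraction.

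We have not shown that the exponents in Corollary 1 and Theorem 2 are optimal. It also remains open whether every fraction below one half allows a polynomial rate under (A3) in place of (A4).
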